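# Nearly Optimal Knightian Welfare in Every Equilibrium of Unrestricted Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *Knightian player* knows only a set of valuations that contains his own. Chiesa, Micali and Zhu showed that, when these sets have width $\delta$, undominated bidding can cost the VCG mechanism about $2^m\delta$ in welfare in an auction of $m$ goods. We show that this loss persists in equilibrium, and that a different mechanism makes it linear.

For bounded valuations and any $\varepsilon>0$, we construct a finite probabilistic mechanism that uses neither a prior nor $\delta$. In every equilibrium of every common-prior information structure, its expected welfare is at least what a planner who saw all the sets could guarantee, minus $\varepsilon$. No finite mechanism can guarantee more than that planner. With $n$ players, the loss is at most $\min\{n,m\}\delta+\varepsilon$. Participation is voluntary, but prices may be negative. A variant that knows $\delta$ has expected deficit at most $\varepsilon$ and loses at most $n\min\{n,m\}\delta+\varepsilon$.

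# 1 Introduction

Suppose that each player knows his value for each bundle to within $\delta$, and let $k=\min\{n,m\}$. A planner who shared the players' knowledge would lose at most $k\delta$ in welfare. Yet Chiesa, Micali and Zhu [CMZ14a] prove that two players using undominated strategies can make the VCG mechanism lose $(2^m-3)\delta$. How much of this gap is the unavoidable cost of incentives?

We prove that, in equilibrium, essentially none of it is. Throughout, values lie in a known interval $[0,B]$.

- **Theorem 1.** A single mechanism comes within $\varepsilon$ of the planner's maxmin welfare, in expectation, in every equilibrium. The candidate sets are arbitrary, and so is what the players know about each other's values.
- **Theorem 2.** No finite mechanism can beat this benchmark, for any profile of candidate sets.
- **Theorem 3.** If the designer knows $\delta$, two valuations per player suffice for the following guarantee. At every profile of undominated strategies, the welfare loss is at most $2k\delta+\varepsilon$ plus the players' total regret for not having bid cautiously.
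- **Theorem 4.** If $B/\delta$ is large enough, the VCG mechanism loses $(2^m-1)\delta$ at a profile that is both undominated and an equilibrium.

Our guarantees need equilibrium or low regret; we claim none from undominated play alone. Theorem 4 shows that the improvement comes from the mechanism, and not merely from this behavioral assumption. The mechanism of Theorem 1 has very large messages, and both of our mechanisms may pay some players. We leave open whether the exact benchmark is attainable with voluntary participation and no deficit.

**The idea.** The VCG mechanism fails when several players err together and no one of them gains by correcting himself. We charge each player his bid, and then refund his marginal contribution to a hypothetical auction in which the players before him have already corrected their bids. The gains from individual corrections then telescope to the whole welfare loss. The corrected bids are elicited separately, and a player's corrected bid never affects his own price. For the exact benchmark, they must also be free of the winner's curse.

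**Earlier work.** For one good and for identical goods, nearly tight guarantees in undominated strategies appear in [CMZ12, CMZ15]. For distinct goods, the closest result is that of [CMZ14b]: the VCG mechanism loses at most $2k\delta$ if every player chooses a pure strategy minimizing his worst-case regret. That rule selects particular bids, whereas our results cover all equilibria. We know of no earlier mechanism for this domain whose loss in all equilibria is bounded by $\delta$ times a polynomial in $n$ and $m$, independently of $B$.

Our setting includes interdependent values with multidimensional signals, where exact efficiency is generically impossible [JM01]. Asking for a guarantee across all information structures and equilibria follows [BM16, BD21]. Summing the gains from deviations is the method of smooth mechanisms [ST13]; see [Har26] for a survey of the approximation ratios it yields.

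We borrow three devices. The random-price sale is from [BDM64]. Eliciting preferences with small probability, in order to discipline the rest of a mechanism, goes back to [AM92] and is combined with VCG in [FKKV13]. Reports that affect only the other players' transfers appear in [Mez04], where they are made after the players experience their values. Here nothing is observed after the auction.

# 2 Model

There are $n\ge2$ players and $m$ distinct goods, and $k=\min\{n,m\}$. An allocation $A\in\mathcal A$ gives disjoint, possibly empty, bundles $A_1,\dots,A_n$ to the players. The set $\Theta_i$ of valuations consists of all $\theta_i:2^{[m]}\to[0,B]$ with $\theta_i(\varnothing)=0$.

An outcome is a pair $\omega=(A,P)\in\mathcal A\times\mathbb R^n$, and $U_i(\theta_i,\omega)=\theta_i(A_i)-P_i$. Valuations and utilities extend to lotteries by expectation. If $y$ is a lottery over allocations, $y_i$ is the induced lottery over the bundles of $i$. For a lottery $x$ over bundles, $p(x)$ is the probability that the bundle is non-empty. Thus $\sum_i p(y_i)\le k$.

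## 2.1 Knightian Valuation Uncertainty

As in [CMZ14a], player $i$ has a non-empty *candidate set* $K_i\subseteq\Theta_i$ containing his true valuation. We write $K=K_1\times\dots\times K_n$. We do not assume that the true valuations are uncorrelated.

**Definition 2.1.** *The* lower value *of a lottery $x$ is $\ell_i(x)=\inf_{\theta_i\in K_i}\theta_i(x)$. The set $K_i$ is* $\delta$-approximate *if $|\theta_i(T)-\theta_i'(T)|\le\delta$ for all bundles $T$ and all $\theta_i,\theta_i'\in K_i$.*

If $K_i$ is $\delta$-approximate, then
$$0\le\theta_i(x)-\ell_i(x)\le\delta\,p(x)\qquad\text{for all }\theta_i\in K_i. \tag{2.1}$$

## 2.2 Social Welfare, Mechanisms, and Equilibria

**Social welfare.** Let $\mathrm{SW}(\theta,A)=\sum_i\theta_i(A_i)$, extended to outcomes and lotteries, and let $\mathrm{MSW}(\theta)=\max_A\mathrm{SW}(\theta,A)$.

**Definition 2.2.** *The* guaranteed welfare *of $K$ is*
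$$\mathrm{GW}(K)=\max_{y\in\Delta(\mathcal A)}\ \inf_{\theta\in K}\mathrm{SW}(\theta,y)=\max_{y\in\Delta(\mathcal A)}\sum_i\ell_i(y_i).$$

This is what a planner can secure if he sees $K$ and faces no incentive constraints. For $\delta$-approximate sets, (2.1) gives
$$\mathrm{GW}(K)\ge\mathrm{MSW}(\theta)-k\delta\qquad\text{for all }\theta\in K. \tag{2.2}$$

**Mechanisms.** A mechanism $M$ gives each player a strategy set $S_i$ and maps each profile $s$ to a lottery $M(s)$ over outcomes, with finite expected prices. It is *finite* if every $S_i$ is finite. It has *voluntary participation* if each player has a strategy giving him non-negative expected utility for all valuations and all strategies of his opponents.[^1]

The VCG mechanism has $S_i=\Theta_i$. On bids $v$ it chooses $A$ maximizing $\mathrm{SW}(v,A)$, with any tie-breaking, and charges $P_i=\mathrm{MSW}(v_{-i})-\sum_{j\ne i}v_j(A_j)$.

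[^1]: Prices in [CMZ14a] are non-negative, and participation is not required to be voluntary. Our prices are at least $-B$. Adding $B$ to each of them puts our mechanisms in that model and changes no equilibrium, dominance relation or welfare bound, but forfeits voluntary participation.

**Undominated strategies.** A mixed strategy $\sigma_i$ *dominates* $s_i$ relative to $K_i$ if it gives at least as much utility for every $\theta_i\in K_i$ and every $s_{-i}$, and strictly more for some such pair. We write $s\in\mathsf{UD}(K)$ if no $s_i$ is dominated relative to $K_i$.

**Equilibria.** A *play* of $M$ is a random triple $(K,\theta,s)$ with $\theta\in K$.[^2] A *revision rule* $d$ of player $i$ maps each pair $(K_i,s_i)$ to a strategy in $S_i$. Its *gain* at $(K,\theta,s)$ is
$$U_i\big(\theta_i,M(d(K_i,s_i),s_{-i})\big)-U_i\big(\theta_i,M(s)\big).$$

[^2]: We take plays to be discrete. Theorems 1 and 3 apply equally to other plays, provided that $\theta$, $s$ and the lower values are measurable.

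**Definition 2.3.** *For $\rho\ge0$, a play is a* $\rho$-equilibrium *if every revision rule of every player has expected gain at most $\rho$. An* equilibrium *is a $0$-equilibrium.*

This is Bayes correlated equilibrium [BM16], with each player knowing at least his candidate set. It covers two different situations.

1. *Any common prior.* Let the players receive arbitrary signals, that of $i$ revealing $K_i$. Every Bayes–Nash equilibrium induces an equilibrium in our sense. One exists whenever the mechanism and the signal sets are finite.
2. *No beliefs at all.* Let the auction be repeated on an arbitrary sequence of pairs $(K,\theta)$, with finitely many different candidate sets. Suppose each player runs a no-swap-regret algorithm [BlM07] for each of his candidate sets. Then the empirical distribution of play is a $\rho$-equilibrium with $\rho\to0$.

# 3 Results

## 3.1 Attaining the Guaranteed Welfare

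The mechanism has a parameter $\phi$, a reserve price per winner. The main case is $\phi=0$.

**Theorem 1.** *For all $n,m,B$, all $\varepsilon>0$ and all $\phi\ge0$, there are a finite probabilistic mechanism $M_\phi$ with voluntary participation and a constant $C$ such that, in every $\rho$-equilibrium,*
$$\mathbb E\,\mathrm{SW}(\theta,M_\phi(s))\ \ge\ \mathbb E\,\mathrm{GW}(K)-k\phi-\varepsilon-C\rho .$$
*If all candidate sets in the play are $\delta$-approximate, the expected revenue is at least*
$$-k\max\{(n-1)\delta-\phi,\,0\}-\varepsilon-C\rho .$$

Consider exact equilibria with $\delta$-approximate sets. By (2.2), $M_0$ loses at most $k\delta+\varepsilon$ relative to MSW, with an expected deficit of at most $(n-1)k\delta+\varepsilon$. With $\phi=(n-1)\delta$, the loss is at most $nk\delta+\varepsilon$ and the expected deficit is at most $\varepsilon$.

The theorem also applies to ordinary interdependent values. Given a common prior with finitely many signal profiles $t$, replace $\theta_i$ by $\mathbb E[\theta_i\mid t]$, and let $K_i$ collect its possible values given $t_i$. If the opponents' signals move no player's expected value for a bundle by more than $\delta$, then every Bayes–Nash equilibrium of $M_0$ is, in expectation, within $k\delta+\varepsilon$ of the welfare attainable by pooling all signals.

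**Proof.** Choose a positive integer $q$, a step $\eta>0$ with $B/\eta$ an integer, and $\gamma\in(0,1)$, so that
$$nB|\mathcal A|/q+\gamma nB+n^2(2\gamma B+3\eta/2)\le\varepsilon . \tag{3.1}$$
Let $Y$ be the set of lotteries over allocations whose probabilities are multiples of $1/q$. Let $X$ be the corresponding set of lotteries over bundles, and let $\Gamma=\{0,\eta,\dots,B\}$. A *bid* is a function $X\to\Gamma$ that vanishes on the sure empty bundle. Let $\mathcal B$ be the set of bids. We write $\underline\ell_i\in\mathcal B$ for $\ell_i$ rounded down to $\Gamma$.

### The rebate rule

For a profile $c$ of real functions on $X$, define
$$W(c,y)=\sum_j\big(c_j(y_j)-\phi\,p(y_j)\big),\qquad W(c)=\max_{y\in Y}W(c,y),$$
and let $y(c)$ be a maximizer chosen by a fixed rule.

The rebate rule takes a profile $b$ of bids and a profile $e$ of real functions on $X$, called *estimates*. It forms the hybrid profiles
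$$h^j=(e_1,\dots,e_j,b_{j+1},\dots,b_n),\qquad j=0,\dots,n.$$
It draws the allocation from $y=y(b)$, and charges
$$P_i=b_i(y_i)-\Big(W(h^{i-1})-W(0,h^{i-1}_{-i})\Big).$$
The estimate $e_i$ affects neither $y$ nor $P_i$. When $e=b$ and $\phi=0$, these are the VCG prices for the range $Y$.

The inefficiency of $y$ for the $j$-th hybrid is
$$G_j=W(h^j)-W(h^j,y).$$
Thus $G_0=0$. Since $h^n=e$ and $\phi\ge0$, for every $\theta$ we have
$$G_n-\sum_i(\theta_i-e_i)(y_i)\ \ge\ W(e)-\mathrm{SW}(\theta,y). \tag{3.2}$$

**Claim 3.1.** $P_i\ge\phi\,p(y_i)-G_{i-1}$.

*Proof.* Leave the goods of player $i$ unassigned in every realization of $y$. The resulting lottery is in $Y$, so
$$W(0,h^{i-1}_{-i})\ge W(h^{i-1},y)-b_i(y_i)+\phi\,p(y_i).$$
Substitute this into the definition of $P_i$. $\square$

Let $V_i=\theta_i(y_i)-P_i$. For a bid $c$, let $D_i(c)$ be the change in $V_i$ when $b_i$ is replaced by $c$, with all estimates and all other bids fixed.

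**Claim 3.2.** *With $y'=y(c,b_{-i})$,*
$$D_i(c)=G_i-G_{i-1}-(\theta_i-e_i)(y_i)+(\theta_i-c)(y'_i)+W(c,h^i_{-i})-W(h^i).$$

*Proof.* The subprofile $h^{i-1}_{-i}=h^i_{-i}$ does not involve player $i$. Hence
$$D_i(c)=(\theta_i-c)(y_i')+W(c,h^i_{-i})-(\theta_i-b_i)(y_i)-W(h^{i-1}).$$
The profiles $h^i$ and $h^{i-1}$ differ only in coordinate $i$, so
$$G_i-G_{i-1}=W(h^i)-W(h^{i-1})-(e_i-b_i)(y_i).$$
Eliminating $W(h^{i-1})$ gives the claim. $\square$

### The mechanism

Player $i$ submits a bid $b_i$ and a *table* $w_i:X\times\mathcal B^{n-1}\to\Gamma$, each $w_i(\cdot,\beta)$ being a bid. Informally, $w_i(x,\beta)$ is what he would pay for $x$ if he learned that his opponents had bid $\beta$. His estimate is his most pessimistic answer:
$$e_i(x)=\min_\beta w_i(x,\beta).$$
Note that $e_i\in\mathcal B$.

With probability $1-\gamma$, the mechanism applies the rebate rule to $(b,e)$. With probability $\gamma$, it holds the following *side sale* instead.

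1. Choose a player $i$, a lottery $x\in X$ and a price $r\in[0,B]$, independently and uniformly.
2. With probability $1-\gamma$ set $\beta=b_{-i}$. Otherwise draw $\beta$ uniformly from $\mathcal B^{n-1}$.
3. If $r\le w_i(x,\beta)$, sell player $i$ a bundle drawn from $x$ at price $r$. Nobody else receives or pays anything.

A player who submits only zeros pays nothing, so participation is voluntary.

Set $Q=|\mathcal B|^{n-1}$ and $a=\gamma/(n|X|B)$. For a fixed player $i$, let
$$\lambda_\beta=(1-\gamma)\mathbf 1[\beta=b_{-i}]+\gamma/Q .$$
These weights sum to $1$. Integrating over $r$ gives
$$U_i(\theta_i,M_\phi(s))=(1-\gamma)V_i+a\sum_{x,\beta}\lambda_\beta\Big(\theta_i(x)\,w_i(x,\beta)-\tfrac12w_i(x,\beta)^2\Big). \tag{3.3}$$
The first term does not depend on $w_i$, and the second does not depend on $b_i$.

### Three revision rules

Let $z_i(\beta)=y(e_i,\beta)_i$ be the lottery that player $i$ would win by bidding his estimate against $\beta$. This function is determined by his own table. The following are therefore revision rules.

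- *Rebid:* replace $b_i$ by $e_i$.
- *Lower:* for every $\beta$, decrease the entry $w_i(z_i(\beta),\beta)$ by $\eta$ if it is positive.
- *Raise:* replace every entry $w_i(x,\beta)$ by $\max\{w_i(x,\beta),\underline\ell_i(x)\}$.

Fix any $K$, any $\theta\in K$ and any strategy profile $s$. Let $R_i^1,R_i^2,R_i^3$ be the respective gains of the three rules, and define
$$\alpha_i=\frac{R_i^1}{1-\gamma}+\frac{R_i^2}{a\eta}+2\gamma B+\frac\eta2,\qquad \xi_i=\eta+\frac{2Q}{a\gamma\eta}R_i^3 .$$

**Claim 3.3.** $G_i-G_{i-1}\le(\theta_i-e_i)(y_i)+\alpha_i$.

*Proof.* Let $g(\beta)=(e_i-\theta_i)(z_i(\beta))$. By (3.3) and Claim 3.2 with $c=e_i$,
$$G_i-G_{i-1}=(\theta_i-e_i)(y_i)+\frac{R_i^1}{1-\gamma}+g(b_{-i}). \tag{3.4}$$
The last term is the winner's curse of the estimate. We bound it using the second rule.

Decreasing an entry $w=w_i(x,\beta)$ by $\eta$ changes (3.3) by
$$a\lambda_\beta\,\eta\,\big(w-\theta_i(x)-\eta/2\big).$$
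If $w=0$, the rule leaves the entry alone and this expression is negative, so it remains a lower bound on the change. Also $w\ge e_i(x)$. Summing over the entries $(z_i(\beta),\beta)$, and using $|g|\le B$, we get
$$\frac{R_i^2}{a\eta}\ \ge\ \sum_\beta\lambda_\beta\, g(\beta)-\frac\eta2\ \ge\ g(b_{-i})-2\gamma B-\frac\eta2 .$$
Together with (3.4), this proves the claim. $\square$

**Claim 3.4.** $e_i(x)\ge\ell_i(x)-\xi_i$ *for all* $x\in X$.

*Proof.* Consider an entry $w=w_i(x,\beta)$ that the third rule raises to $l=\underline\ell_i(x)$. Then $l-w\ge\eta$ and $\theta_i(x)\ge l$. The change in (3.3) is
$$a\lambda_\beta(l-w)\Big(\theta_i(x)-\frac{l+w}2\Big)\ \ge\ \frac{a\gamma\eta}{2Q}(l-w)\ >\ 0 .$$
So $R_i^3\ge0$, and every entry, raised or not, satisfies $\underline\ell_i(x)-w_i(x,\beta)\le2QR_i^3/(a\gamma\eta)$. Take the $\beta$ that attains $e_i(x)$, and use $\underline\ell_i\ge\ell_i-\eta$. $\square$

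### Welfare and revenue

Summing Claim 3.3 over $i$ and applying (3.2) gives
$$\mathrm{SW}(\theta,y)\ge W(e)-\sum_i\alpha_i .$$

To bound $W(e)$, take a lottery attaining $\mathrm{GW}(K)$. Round its probabilities down to multiples of $1/q$, and move the remaining mass to the allocation that assigns nothing. The result is in $Y$, and each lower value has fallen by at most $B|\mathcal A|/q$. By Claim 3.4,
$$W(e)\ge\mathrm{GW}(K)-k\phi-nB|\mathcal A|/q-\sum_i\xi_i .$$
The side sale reduces welfare by at most $\gamma nB$. Thus, for every $K$, every $\theta\in K$ and every $s$,
$$\mathrm{SW}(\theta,M_\phi(s))\ \ge\ \mathrm{GW}(K)-k\phi-nB|\mathcal A|/q-\gamma nB-\sum_i(\alpha_i+\xi_i). \tag{3.5}$$

No probability distribution over valuations has been used so far. Now take expectations in a $\rho$-equilibrium. Each of the three gains has expectation at most $\rho$, so
$$\mathbb E[\alpha_i+\xi_i]\le\zeta:=2\gamma B+\tfrac32\eta+C_0\rho,\qquad\text{where }\ C_0=\frac1{1-\gamma}+\frac1{a\eta}+\frac{2Q}{a\gamma\eta}.$$
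By (3.1) and (3.5), the welfare bound holds with $C=n^2C_0$.

Finally, suppose that the candidate sets are $\delta$-approximate. Claims 3.3 and 3.4 and inequality (2.1) give
$$G_i-G_{i-1}\le\delta\,p(y_i)+\alpha_i+\xi_i .$$
Let $\Pi=\mathbb E\sum_ip(y_i)\in[0,k]$. Then $\mathbb E\,G_j\le\delta\Pi+n\zeta$ for every $j$. Since $G_0=0$, Claim 3.1 yields
$$\mathbb E\sum_iP_i\ \ge\ \big(\phi-(n-1)\delta\big)\Pi-n^2\zeta\ \ge\ -k\max\{(n-1)\delta-\phi,0\}-\varepsilon-C\rho .$$
The right side is negative and the side sale has non-negative revenue, so the same bound holds for $M_\phi$. This proves Theorem 1. ∎

## 3.2 No Mechanism Guarantees More

The benchmark of Theorem 1 is optimal separately for each $K$, and the factor $k$ is asymptotically tight.

**Theorem 2.** *Let $M$ be any finite, possibly probabilistic, mechanism.*

*(a) For every $K$ and every $\varepsilon>0$, $M$ has an equilibrium with candidate sets $K$ and expected welfare at most $\mathrm{GW}(K)+\varepsilon$.*

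*(b) For every $\delta\le B$, $M$ has an equilibrium with $\delta$-approximate candidate sets in which*
$$\mathbb E\big[\mathrm{MSW}(\theta)-\mathrm{SW}(\theta,M(s))\big]\ge\Big(1-\frac1{\max\{n,m\}}\Big)k\delta .$$

**Proof.** Fix $K$ and a finitely supported distribution of $\theta$ on $K$, with mean $\bar\theta$. Draw $s$, independently of $\theta$, from a mixed Nash equilibrium of the finite game with payoffs $U_i(\bar\theta_i,M(s))$. This play is an equilibrium, and its expected welfare is at most $\mathrm{MSW}(\bar\theta)$.

For (a), the minimax theorem shows that $\mathrm{GW}(K)$ is the infimum of $\mathrm{MSW}(\bar\theta)$ over the convex hull of $K$. Choose a distribution whose mean is within $\varepsilon$ of this infimum.

For (b), let each $K_i$ consist of all valuations with values in $[0,\delta]$. Draw a uniformly random matching of size $k$ between players and goods. A matched player values the singleton containing his good at $\delta$, and all other values are $0$. Then $\mathrm{MSW}(\theta)=k\delta$ always. Under $\bar\theta$, each singleton is worth $\delta/\max\{n,m\}$ and all other bundles are worth $0$. Hence $\mathrm{MSW}(\bar\theta)=k\delta/\max\{n,m\}$. ∎

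## 3.3 Two Valuations per Player

The tables and the constant $C$ of Theorem 1 are very large. A designer who knows $\delta$ can remove the tables and reduce the coefficient of regret to $1$, at the cost of a factor $2$ in the loss.

**Theorem 3.** *For all $n,m,B,\delta$ and all $\varepsilon>0$, there is a finite probabilistic mechanism $M$ with voluntary participation in which each player reports two valuations and the following holds. Each candidate set $K_i$ has a* cautious strategy *$c(K_i)$ such that, for all products $K$ of $\delta$-approximate sets, all $\theta\in K$ and all $s\in\mathsf{UD}(K)$,*
$$\mathrm{SW}(\theta,M(s))\ \ge\ \mathrm{MSW}(\theta)-2k\delta-\varepsilon-\sum_i\Big(U_i\big(\theta_i,M(c(K_i),s_{-i})\big)-U_i\big(\theta_i,M(s)\big)\Big).$$

In particular, consider any play in undominated strategies where no player does worse on average than he would by always being cautious. Its average loss is at most $2k\delta+\varepsilon$. The mechanism solves $2n$ welfare-maximization problems.

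**Proof.** Take $q=1$ and $\phi=0$, so that bids are valuations with values in $\Gamma$. Choose $\eta$ and $\gamma$ with $3k\eta+\gamma(n+1)B\le\varepsilon$.

Player $i$ submits two bids, $b_i$ and $w_i$. With probability $1-\gamma$, apply the rebate rule with the estimates
$$e_i(T)=\max\{w_i(T)-\delta-2\eta,\ 0\}.$$
With probability $\gamma$, choose a player $i$, a bundle $T$ and a price $r\in[0,B]$ uniformly, and sell $T$ to $i$ at price $r$ if $r\le w_i(T)$. Submitting zeros again costs nothing. With $a=\gamma/(n2^mB)$,
$$U_i(\theta_i,M(s))=(1-\gamma)V_i+a\sum_T\Big(\theta_i(T)\,w_i(T)-\tfrac12w_i(T)^2\Big), \tag{3.6}$$
where $V_i$ does not depend on $w_i$. The cautious strategy is $b_i=w_i=\underline\ell_i$.

**Claim 3.5.** *If $(b_i,w_i)$ is undominated, then for every bundle $T$,*
$$\theta_i(T)-2\delta-3\eta\ \le\ e_i(T)\ \le\ \underline\ell_i(T).$$

*Proof.* If $w_i(T)\le\ell_i(T)-\eta$, raising it by $\eta$ strictly increases (3.6) for every candidate valuation and all opposing strategies. If $w_i(T)\ge\ell_i(T)+\delta+\eta$, lowering it by $\eta$ does the same. Therefore
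$$\ell_i(T)-\eta<w_i(T)<\ell_i(T)+\delta+\eta .$$
The claim follows from the definition of $e_i$, inequality (2.1), and $\underline\ell_i\ge\max\{\ell_i-\eta,0\}$. $\square$

Apply Claim 3.2 with $c=\underline\ell_i$. Since $\theta_i\ge\underline\ell_i\ge e_i$ and $W$ is monotone,
$$D_i(\underline\ell_i)\ge G_i-G_{i-1}-(\theta_i-e_i)(y_i).$$
At most $k$ players receive goods in an optimal allocation, so Claim 3.5 gives $W(e)\ge\mathrm{MSW}(\theta)-k(2\delta+3\eta)$. Summing over $i$ and using (3.2),
$$\sum_iD_i(\underline\ell_i)\ \ge\ \mathrm{MSW}(\theta)-k(2\delta+3\eta)-\mathrm{SW}(\theta,y).$$

The second term of (3.6) is at most $\gamma B/n$, and it is non-negative for the cautious strategy. So the total gain from switching to the cautious strategies, one player at a time, is at least $(1-\gamma)\sum_iD_i(\underline\ell_i)-\gamma B$.

Since $\mathrm{SW}(\theta,M(s))\ge(1-\gamma)\mathrm{SW}(\theta,y)$ and $\mathrm{MSW}(\theta)\le nB$, this total gain is at least
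$$\mathrm{MSW}(\theta)-\mathrm{SW}(\theta,M(s))-2k\delta-3k\eta-\gamma(n+1)B .$$
This proves Theorem 3. ∎

## 3.4 The VCG Mechanism in Equilibrium

Finally, we show that the VCG mechanism fails under the behavioral assumptions of Theorems 1 and 3 combined. The bids drift along a list of all bundles, an idea taken from [CMZ14a]. What we add is that they also form an equilibrium.

**Theorem 4.** *Let $n=2$, $\delta>0$ and $B\ge9m(2^m-1)\delta$. In the VCG mechanism there are a product $K$ of $\delta$-approximate sets, a profile $\theta\in K$ and bids $v\in\mathsf{UD}(K)$ such that $v$ is a Nash equilibrium for the valuations $\theta$, and*
$$\mathrm{SW}(\theta,\mathsf{VCG}(v))=\mathrm{MSW}(\theta)-(2^m-1)\delta .$$

**Proof.** Let $N=2^m-1$, $L=N\delta$ and $H=5L$. List all bundles as $F_0,\dots,F_N$, with $F_0=\varnothing$ and $F_N=[m]$. A bar denotes complement. Define
$$\theta_1(T)=H|T|,\qquad\theta_2(T)=H|T|+L\cdot\mathbf 1[T=[m]],$$
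$$v_1(F_j)=\theta_1(F_j)+j\delta,\qquad v_2(\overline{F_j})=\theta_2(\overline{F_j})-(N-j)\delta .$$
Let $K_1$ consist of the valuations between $\theta_1$ and $\theta_1+\delta$. Let $K_2$ consist of those between $\theta_2-\delta$ and $\theta_2$.

We have $H|T|\le v_1(T)\le H|T|+L$ and $H|T|-L\le v_2(T)\le H|T|$. So both bids are strictly monotone, and VCG assigns all goods. The reported welfare of $(F_j,\overline{F_j})$ is $Hm$ for $j=0$, and $Hm+(2j-N)\delta$ otherwise. Hence player 1 receives everything. The true welfare is $Hm$, while $\mathrm{MSW}(\theta)=Hm+L$.

Up to terms he cannot influence, player 1's utility is $\theta_1(A_1)+v_2(A_2)\le Hm$. Likewise, player 2's is $v_1(A_1)+\theta_2(A_2)\le Hm+L$. Both bounds are attained at $v$, so $v$ is a Nash equilibrium.

**Claim 3.6.** $v_i$ *is undominated relative to* $K_i$, *for* $i=1,2$.

*Proof.* For $j=1,\dots,N$, define a pair of bundles and a candidate valuation as follows.

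- For $i=1$, let $(T,T')=(F_{j-1},F_j)$, and let $\theta^j$ be $\theta_1$ increased by $\delta$ on $F_j$.
- For $i=2$, let $(T,T')=(\overline{F_j},\overline{F_{j-1}})$, and let $\theta^j$ be $\theta_2$ decreased by $\delta$ on $\overline{F_{j-1}}$.

In both cases $\theta^j\in K_i$. The function $\theta^j-v_i$ takes the same value at $T$ and $T'$, and its range lies in an interval of length $L$.

For a rational $t$ with $0<|t|<\delta$, let $f(T)=2L$, $f(T')=2L+t$, and $f=0$ elsewhere. Let the opponent bid $u$, where for every bundle $Z$
$$u(\overline Z)=v_i([m])-v_i(Z)+f(Z)-f([m]).$$
Adding a good raises $v_i$ by at least $4L$, and $0\le f\le3L$. So $u$ is strictly monotone. Also $u(\varnothing)=0$ and $u\le(5m+4)L\le B$, so $u$ is a valid bid.

Against $u$, the reported welfare under $v_i$ and the welfare under $(\theta^j,u)$ have the same unique maximizing allocation. It gives player $i$ the bundle $T'$ if $t>0$ and $T$ if $t<0$, and gives the rest to the opponent. For the valuation $\theta^j$, the bid $v_i$ therefore earns the largest possible utility, and any other allocation earns strictly less.

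Suppose that a mixed strategy $\sigma$ dominates $v_i$. There are countably many pairs $(j,t)$, so $\sigma$-almost every bid $v'$ produces that same allocation for all of them. Comparing the reported welfare of $T$ and $T'$ under $v'$, we find that
$$(v'-v_i)(T')-(v'-v_i)(T)$$
is at least $-t$ for all small rational $t>0$, and at most $-t$ for all small rational $t<0$. It is therefore zero.

The pairs $(T,T')$ form a path through all bundles, and $v'-v_i$ vanishes at $\varnothing$. Hence $v'=v_i$ almost surely, and $\sigma$ is never strictly better than $v_i$. This is a contradiction. $\square$

Claim 3.6 completes the proof of Theorem 4. ∎

The bad equilibrium does not depend on the players' indifference among bids. Spread an arbitrarily small probability over the events $(i,j,t)$ of Claim 3.6. In such an event, player $i$ has candidate set $K_i$ and valuation $\theta^j$, and bids $v_i$; his opponent knows that his own valuation is $u$, and bids it. Every bid in the resulting play is optimal in hindsight, and $v_i$ is the *unique* best reply of player $i$ when his candidate set is $K_i$.
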